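\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Cl}{C_{\mathrm{lin}}}
\newcommand{\Cc}{C_{\mathrm{copy}}}
\title{On the Capacity of Linear Network Coding under the BSC Edge Error Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In network-error correction, the intermediate nodes operate linearly and errors are removed only at the sinks. We study the best rate of such schemes, with no limit on block length, when the edges of an acyclic network are independent binary symmetric channels with a common cross-over probability $0<p<1/2$. For a single sink, we determine this rate on every network to within a factor $18+6\log_2(1/p)$. The rate is governed by an electrical conductance of the network, and it is attained to within this factor by nodes that merely copy the bits they receive. For a fixed network with a single sink, we also find the exact first-order loss as $p\to0$, the exact capacity for small $p$ if the network is layered, and the limiting capacity for $q$-ary symmetric edges as $q\to\infty$. Finally, we show that the multicast theorem of linear network coding fails under this error model. For every fixed $p$, there are networks of depth four whose linear multicast capacity is below the linear capacity of each individual sink by a factor at least of the order of the square root of the number of sinks.
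\end{abstract}

\section{Introduction}
\label{sec1}
Linear operations at the intermediate nodes achieve the multicast capacity of an error-free network \cite{ACLY,LYC,KoM}. Network-error correction \cite{YeC,Zha,KoK} keeps these operations when the edges are unreliable and leaves the removal of errors to the sinks. Most of this theory assumes that only a bounded number of edges are in error.

Prasad and Rajan \cite{PrR} analyzed convolutional network-error correcting codes when every edge is an independent binary symmetric channel (BSC) with cross-over probability $p$, a model also considered in \cite{XiA}. They pointed out that a sink of a large network may see frequent errors even if $p$ is tiny. They asked how end-to-end schemes behave in such networks, and how they compare with coding over smaller subnetworks. If every node may decode, the capacity is $n(1-h(p))$, where $n$ is the mincut and $h$ is the binary entropy function \cite{SYC}. This paper studies the other side of the comparison, namely the largest rate $\Cl$ that is achievable when the intermediate nodes are linear.

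Earlier capacity results for end-to-end correction prescribe the errors by their rank or their number \cite{MoU,WJL}. Linear nodes are known to be suboptimal against restricted adversaries \cite{BKR}. The works \cite{TuF,NFT} limit the block length of the nodes instead of their algebraic form. Closer in spirit is the theory of broadcasting a single bit. On trees of BSCs, effective conductance gives a lower bound on the surviving information \cite{EKPS} and a sharp criterion for its survival \cite{PeP}. On general graphs, the path-counting bound of \cite{EvS} allows nonlinear gates, and so cannot detect the cost of linearity. It is also known that the two-dimensional grid of XOR gates forgets its input \cite{MMP}, and that noisy Clifford circuits with resets forget theirs at a depth polylogarithmic in their width \cite{NRG}. To our knowledge, $\Cl$ has not previously been determined for general networks, even to within a factor independent of the network.

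Throughout, we write
\[
\theta=1-2p,\qquad \eta=\theta^2,\qquad \gamma=1-\eta=4p(1-p).
\]
Our results, and the sections that contain them, are listed below.
\begin{itemize}
\item After fixing the model (Section \ref{sec2}), we prove a converse for all linear network codes, of any block length and over any finite field. It expresses the fact that a cut must carry the entropy of the errors made before it, in addition to the message. (Section \ref{sec3})

\item For one sink and BSC edges, we show that $\Cl$ is governed by the following quantity.
\begin{definition}
\label{defgamma}
A \emph{profile} on a path $P$ with $L$ edges is a sequence $0\le m_1\le\dots\le m_L$, where $m_i$ is the share of its $i^{th}$ edge allotted to $P$. Its \emph{resistance} is
\begin{equation}
\label{resist}
R(P,m)=\frac1{m_1}+\sum_{i=1}^L\frac{\gamma\,\eta^{-i}}{m_i},
\end{equation}
which is infinite if $m_1=0$. The \emph{conductance} $\Gamma$ of the network is the maximum of $\sum_P1/R(P,m^P)$ over all choices of one profile $m^P$ for each source-to-sink path such that the shares of each edge total at most $1$.
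\end{definition}
Our main result (Theorem \ref{main}) is that, on every acyclic network,
\[
\Gamma/3\le\Cl\le\bigl(6+2\log_2(1/p)\bigr)\Gamma,
\]
and that the lower bound needs only copying at the nodes. At the cost of a further factor $1/\gamma$, the conductance is given by a quadratic program with one variable per edge. (Section \ref{sec4})

\item For a fixed network with one sink, we prove that $\Cl=n-\kappa h(p)+O(p)$ as $p\to0$, where $\kappa$ is the value of a minimum-cost flow. We find $\Cl$ exactly for layered networks and small $p$, and find its limit over large fields. For layered networks whose width equals the mincut at every layer, we compute the exact rate of coding over subnetworks formed by consecutive layers. (Section \ref{sec5})

\item We give networks of depth four, with sink set $\cal T$, in which the linear multicast capacity is at most $n/(p\sqrt{|{\cal T}|})$, although each sink alone can be served at a fraction of $n$ that does not depend on $|{\cal T}|$. (Section \ref{sec6})
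\end{itemize}
Section \ref{sec7} lists the questions that are left open.

\section{Linear network codes with end-to-end correction}
\label{sec2}
\subsection{Network model and error model}
A network is a finite acyclic directed multigraph $({\cal V},{\cal E})$ with a source $s$. Until Section \ref{sec6} there is one sink $T$, and every node lies on a path from $s$ to $T$. The other nodes are called \emph{relays}. We write $e=(u,v)$ for an edge with tail $u$ and head $v$, and $i(P,e)$ for the position of $e$ on a path $P$. The length of a longest path is $D$. A \emph{cut} is a set $S$ of nodes containing $s$ but not $T$, and $\partial S$ is the set of edges leaving it. The least value of $|\partial S|$ is $n$. The network is \emph{layered} if, for each $v$, all paths from $s$ to $v$ have the same length.

An edge carries one symbol of $\mathbb F_q$ per use and adds an error to it. The error is zero with probability $1-p$ and is otherwise uniform on the non-zero symbols. All errors are independent, and $0<p<1/2$. The BSC model is the case $q=2$. Entropies and rates are in $q$-ary units, and $c_d$ denotes the capacity of a cascade of $d$ edges.

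\subsection{The linear capacity}
\begin{definition}
In a \emph{linear network code} of block length $N$, each edge is used $N$ times, and each use is called a \emph{slot}. In each outgoing slot, a relay sends a fixed $\mathbb F_q$-linear combination of the symbols received in all its incoming slots. In a \emph{copying code}, each such combination is either a single received symbol or zero.
\end{definition}

\begin{definition}
The \emph{linear capacity} $\Cl$ is the supremum of the rates achievable with vanishing error probability using linear network codes, with an arbitrary encoder at $s$ and an arbitrary decoder at $T$. The capacity $\Cc$ is defined in the same way for copying codes.
\end{definition}

The definition covers block and convolutional network-error correcting codes, as well as relays with memory. Let $X$ be the block sent by $s$ and $Y$ the block received by $T$. By the channel coding theorem and Fano's inequality, $\Cl$ is the supremum of $I(X;Y)/N$ over all linear network codes and input distributions. The same holds for $\Cc$ with copying codes.

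\section{Network-errors and the information at a sink}
\label{sec3}
Fix a linear network code. Number its slots $1,\dots,M$ so that the slots entering any node precede those leaving it. Let $w_j$ be the error in slot $j$, and let $f_j$ be the change in $Y$ caused by a unit error in that slot. By linearity,
\begin{equation}
\label{span}
f_j\in\operatorname{span}\{f_l:\text{slot $l$ leaves $v$}\}
\end{equation}
whenever slot $j$ enters a relay $v$. Put
\[
Z_j=\sum_{l\ge j}w_lf_l,\qquad Z_{M+1}=0.
\]
For a random vector $Z$ and a subspace $U$, we write $Z+U$ for the sum of $Z$ and an independent uniform element of $U$.

Let $U_s$ be the span of the $f_j$ over the slots leaving $s$. Then $Y$ is the sum of $Z_1$ and an element of $U_s$ determined by $X$. Hence
\begin{equation}
\label{info}
I(X;Y)\le I^*:=H(Z_1+U_s)-H(Z_1).
\end{equation}
With each slot we associate two numbers in $[0,1]$,
\begin{align*}
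x_j&=H(Z_{j+1}+\langle f_j\rangle)-H(Z_{j+1}),\\
y_j&=H(Z_j+\langle f_j\rangle)-H(Z_j).
\end{align*}
They are the capacities seen from the head and from the tail of slot $j$ when all earlier slots are error-free. Since $Z_j+\langle f_j\rangle$ and $Z_{j+1}+\langle f_j\rangle$ have the same distribution,
\begin{equation}
\label{incr}
H(Z_j)-H(Z_{j+1})=x_j-y_j.
\end{equation}

\subsection{The loss in one slot}
Appendix \ref{app1} collects the standard facts that we use, and defines the functions $J$ and $g_d$ for the binary case.

\begin{lemma}
\label{slot}
For any list of vectors $f_1,\dots,f_M$ we have $y_j\le(1-p)x_j$. If $q=2$, we also have $y_j\le g_1(x_j)$.
\end{lemma}
\begin{IEEEproof}
The error $w_j$ is uniform on $\mathbb F_q$ with probability $pq/(q-1)\ge p$, and is zero otherwise. Concavity of entropy gives $H(Z_j)\ge H(Z_{j+1})+px_j$. The first claim follows from (\ref{incr}).

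For $q=2$, let $B$ be an independent uniform bit and $O=Z_{j+1}+Bf_j$. Then $x_j=I(B;O)$ and $y_j=I(B+w_j;O)$. With $\zeta=(\mathbb E[(-1)^B|O])^2$, these equal $\mathbb EJ(\zeta)$ and $\mathbb EJ(\eta\zeta)=\mathbb Eg_1(J(\zeta))$. Jensen's inequality gives the second claim.
\end{IEEEproof}

\subsection{An upper bound on the linear capacity}
The next lemma combines the losses of all the slots. It applies to a fractional cut, in which each node $v$ has a weight $a_v$.

\begin{lemma}
\label{key}
Let $a_v\in[0,1]$ for $v\in\cal V$, with $a_T=0$. For a slot $j$ on an edge $(u,v)$, let
\[
\Delta_j=\min\{\max(a_u,a_v),y_j\}-\min\{a_v,x_j\}.
\]
Then $\sum_j\Delta_j\ge0$. If $a_s=1$, then $\sum_j\Delta_j\ge I^*$.
\end{lemma}
\begin{IEEEproof}
For $0\le t<1$, let $V_j(t)$ be the span of those $f_l$, $l\ge j$, for which the tail of slot $l$ has weight greater than $t$. For a subspace $U$ of the space in which $Y$ takes values, define
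\begin{align*}
\Psi_j(U)={}&H(Z_j+U)-H(Z_j)\\
&+\int_0^1\dim\bigl((V_j(t)+U)/U\bigr)\,dt.
\end{align*}
Let $\Psi_j=\min_U\Psi_j(U)$. Then $\Psi_{M+1}=0$ and $\Psi_1\ge0$. If $a_s=1$, then $U_s\subseteq V_1(t)$ for all $t$. Since
\[
H(Z_1+U_s)\le H(Z_1+U)+\dim\bigl((U_s+U)/U\bigr)
\]
for every $U$, we then have $\Psi_1\ge I^*$. It therefore suffices to prove that $\Psi_j\le\Psi_{j+1}+\Delta_j$.

Let slot $j$ lie on $(u,v)$, and let $U$ attain $\Psi_{j+1}$. By (\ref{span}) and $a_T=0$,
\begin{equation}
\label{inspan}
f_j\in V_{j+1}(t)\quad\text{for all }t<a_v.
\end{equation}
We try two subspaces in $\Psi_j$.

The first is $U$ itself. By (\ref{kv}), its entropy term at stage $j$ is at most its entropy term at stage $j+1$. By (\ref{inspan}), $V_j(t)=V_{j+1}(t)$ unless $a_v\le t<a_u$, and in that range the dimension grows by at most one. Thus
\begin{equation}
\label{opt1}
\Psi_j-\Psi_{j+1}\le\max(a_u,a_v)-a_v.
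\end{equation}

The second is $U'=U+\langle f_j\rangle$. As $f_j\in U'$, we have $H(Z_j+U')=H(Z_{j+1}+U')$ and $V_j(t)+U'=V_{j+1}(t)+U'$. So (\ref{incr}) gives
\[
\Psi_j(U')=\Psi_{j+1}(U')-(x_j-y_j).
\]
If $f_j\in U$, then $\Psi_{j+1}(U')=\Psi_{j+1}$. Otherwise, passing from $U$ to $U'$ at stage $j+1$ raises the entropy term by at most $x_j$, by (\ref{kv}). It never raises the integrand, and by (\ref{inspan}) it lowers the integrand by one for each $t<a_v$. In both cases $\Psi_{j+1}(U')\le\Psi_{j+1}+(x_j-a_v)^+$. Hence
\begin{equation}
\label{opt2}
\Psi_j-\Psi_{j+1}\le y_j-\min\{a_v,x_j\}.
\end{equation}
Since $a_v\ge\min\{a_v,x_j\}$, the smaller of the bounds (\ref{opt1}) and (\ref{opt2}) is at most $\Delta_j$.
\end{IEEEproof}

When the weights form the indicator of a cut $S$, the lemma bounds $I^*$ by the sum of $y_j$ over the slots leaving $S$, minus the entropy increments (\ref{incr}) of all slots with head in $S$. This special case resembles the achievable rate of noisy network coding \cite{LKEC}, but here it is a converse. We now average over fractional cuts to obtain a bound that does not depend on the code.

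\begin{proposition}
\label{potential}
Let $g(x)=(1-p)x$, or let $q=2$ and $g=g_1$. Let $\pi_v:[0,1]\to[0,\infty)$, $v\in\cal V$, be non-increasing functions with $\pi_T=0$. Suppose that for every edge $e=(u,v)$ and every $x\in[0,1]$,
\begin{equation}
\label{edge}
\int_0^{g(x)}\max(\pi_u,\pi_v)-\int_0^x\pi_v\le\delta_e.
\end{equation}
Then $\pi_s(1)\,\Cl\le\sum_e\delta_e$.
\end{proposition}
\begin{IEEEproof}
For $\lambda>0$, let $a_v(\lambda)$ be the length of the initial interval on which $\pi_v>\lambda$. Then
\[
\int_0^\infty\min\{a_v(\lambda),x\}\,d\lambda=\int_0^x\pi_v,
\]
and the same identity relates $\max(a_u,a_v)$ to $\max(\pi_u,\pi_v)$. Also, $a_s(\lambda)=1$ for $\lambda<\pi_s(1)$. Integrating Lemma \ref{key} over $\lambda$ gives
\[
\pi_s(1)I^*\le\sum_j\left(\int_0^{y_j}\max(\pi_u,\pi_v)-\int_0^{x_j}\pi_v\right),
\]
where $(u,v)$ is the edge of slot $j$. By Lemma \ref{slot}, $y_j\le g(x_j)$, so the right side is at most $N\sum_e\delta_e$.
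\end{IEEEproof}

\section{The linear capacity and the conductance of a network}
\label{sec4}
In this section $q=2$.

\subsection{Rates achieved by copying}
The following lemma uses the second-moment argument for broadcasting on trees \cite{EKPS}. The trees are formed by the slots along a path.

\begin{lemma}
\label{copy}
$\Cc\ge\Gamma/(4\ln2)$.
\end{lemma}
\begin{IEEEproof}
Take a path $P$ with $L$ edges and a profile with $m_1>0$. Let $b_i$ be the largest power of two not exceeding $m_i/m_1$. Then $b_1=1$, $b_i$ divides $b_{i+1}$, and $R(P,b)\le2m_1R(P,m)$. Send a uniform bit in one slot of the first edge, and let the $i^{th}$ relay repeat each bit it receives $b_{i+1}/b_i$ times.

Write bits as signs. Let $\xi$ be the sign sent, $O$ the $b_L$ signs received, and $\Sigma$ their average divided by $\theta^L$. Then $\mathbb E[\xi\Sigma]=1$. Choose two received signs independently and uniformly, and let $i^*$ be the last edge on which they descend from the same slot. Their correlation is $\eta^{L-i^*}$, and $\Pr(i^*\ge i)=1/b_i$. Therefore
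\[
\mathbb E\Sigma^2=\mathbb E\eta^{-i^*}=1+\sum_{i=1}^L\frac{\eta^{-i}-\eta^{1-i}}{b_i}=R(P,b).
\]
By the Cauchy--Schwarz inequality, $\zeta=(\mathbb E[\xi|O])^2$ has mean at least $1/R(P,b)$. By (\ref{series}),
\[
I(\xi;O)=\mathbb EJ(\zeta)\ge\frac1{(4\ln2)\,m_1R(P,m)}.
\]
Now send $\lfloor Nm_1^P\rfloor$ independent bits in this way along every path $P$, using optimal profiles. Path $P$ needs at most $Nm_i^P$ slots of its $i^{th}$ edge, so the slots can be chosen to be disjoint. The informations add, and letting $N\to\infty$ proves the lemma.
\end{IEEEproof}

\subsection{Potentials from the conductance}
For the converse, we construct the functions $\pi_v$ from the dual of Definition \ref{defgamma}. Let
\[
\beta=\frac{\ln2}3,\qquad\varphi(t)=\frac{\eta t}{1+\gamma t}.
\]
The function $\varphi$ is increasing, $\varphi(t)\le t$, and
\begin{equation}
\label{series-law}
1+\frac1{\varphi(t)}=\frac1\eta\left(1+\frac1t\right).
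\end{equation}
Thus $\varphi$ acts on a conductance $t$ by rescaling it and adding a resistance in series. The next lemma shows that an edge acts on information at least as severely.

\begin{lemma}
\label{ohm}
$\beta g_1(x)\le\varphi(\beta x)$ for $0\le x\le1$.
\end{lemma}
\begin{IEEEproof}
By (\ref{series}), $\beta J(z)=zA(z)/6$, where
\[
A(z)=1+\frac z6+\frac{z^2}{15}+\frac{z^3}{28}+\cdots
\]
has positive coefficients and $A(1)=2\ln2<1.4$. Convexity gives $A(z)\le1+0.4z$ on $[0,1]$. Hence, for $0<z<1$,
\[
A(z)^2\le1+0.8z+0.16z^2\le6A'(z).
\]
It follows that
\[
z\left(1+\frac1{\beta J(z)}\right)=z+\frac6{A(z)}
\]
is non-increasing. Compare its values at $z=J^{-1}(x)>0$ and at $\eta z$, and use (\ref{series-law}). The case $x=0$ is trivial.
\end{IEEEproof}

The function $1/R(P,m)$ is a multiple of a weighted harmonic mean of the $m_i$. It is therefore concave and homogeneous of degree one on the cone of profiles. The edge constraints in Definition \ref{defgamma} are strictly feasible. By Lagrange duality there are prices $\ell_e\ge0$ such that
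\[
\Gamma=\sum_e\ell_e+\sum_P\sup_m\left(\frac1{R(P,m)}-\ell(P,m)\right),
\]
where $\ell(P,m)=\sum_{e\in P}\ell_em_{i(P,e)}$. By homogeneity, each supremum is zero. Thus
\begin{equation}
\label{dual}
\sum_e\ell_e=\Gamma,\qquad\ell(P,m)R(P,m)\ge1
\end{equation}
for every path from $s$ to $T$ and every profile with $m_1>0$.

For a path $P$ from any node $v\ne T$ to $T$, let $R$ be given by (\ref{resist}), with the edges numbered from $v$. Let $R_0=R-1/m_1$. For $t\ge0$, define $K_T(t)=0$ and
\[
K_v(t)=\inf_{P,m}\ \ell(P,m)\max\left\{R_0(P,m),\frac{R(P,m)}{1+t}\right\},
\]
where $P$ runs over the paths from $v$ to $T$ and $m$ over the profiles with $m_1>0$.

\begin{lemma}
\label{props}
The functions $K_v$ have the following properties.
\begin{enumerate}
\item[(a)] $K_v(t)$ is non-increasing and $(1+t)K_v(t)$ is non-decreasing.
\item[(b)] $K_s(t)\ge1/(1+t)$.
\item[(c)] For every edge $e=(u,v)$ and every $t>0$,
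\[
\varphi(t)K_u(\varphi(t))\le\ell_e+tK_v(t).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (a) holds for each term of the infimum, and (b) follows from (\ref{dual}). For (c), rescaling $m$ shows that, for $v\ne T$, the value $tK_v(t)$ is the infimum of $\ell(P,m)$ subject to
\begin{equation}
\label{feas}
R_0\le1/t,\qquad R\le1+1/t.
\end{equation}
Given such a pair $(P,m)$, put $e$ in front of $P$ with share $m_0=\min(1,m_1)$. This gives a profile whose price is larger by at most $\ell_e$. Its resistance is
\[
R'=\frac{1/m_0+R_0}\eta=\frac{\max(1+R_0,R)}\eta\le1+\frac1{\varphi(t)}
\]
by (\ref{series-law}). Moreover, $R_0'=R'-1/m_0\le1/\varphi(t)$. So the new pair satisfies (\ref{feas}) with $\varphi(t)$ in place of $t$.

If $v=T$, use the path consisting of $e$ alone, with share $1$. It has $R_0=\gamma/\eta\le1/\varphi(t)$ and $R=1+R_0$.
\end{IEEEproof}

\begin{lemma}
\label{integral}
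For every edge $e=(u,v)$ and every $a\in(0,\beta]$,
\[
\int_0^{\varphi(a)}\!\max(K_u,K_v)-\int_0^a\!K_v\le\ell_e\Bigl(1+2\beta+\frac12\ln\frac1\gamma\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
Let $K=\max(K_u,K_v)$ and $G(t)=\varphi(t)K(\varphi(t))/t$. Since $\varphi'(t)/\varphi(t)=1/(t(1+\gamma t))$, the left side equals
\begin{equation}
\label{lhs}
\int_0^a\left(\frac{G(t)}{1+\gamma t}-K_v(t)\right)dt.
\end{equation}
By Lemma \ref{props}(a), $tK_v(t)$ is non-decreasing. Together with Lemma \ref{props}(c), this gives
\begin{equation}
\label{large}
G(t)\le\ell_e/t+K_v(t).
\end{equation}

We use (\ref{large}) for $t\ge a_0$, where $a_0=\sqrt\gamma\,a/(1+a)$. For smaller $t$, note that by (\ref{series-law}),
\[
(1+t)G(t)=\eta\,(1+\varphi(t))K(\varphi(t)),
\]
which is non-decreasing by Lemma \ref{props}(a). So for $0<t\le a_0$,
\begin{align*}
G(t)&\le\frac{1+a_0}{1+t}\left(\frac{\ell_e}{a_0}+K_v(a_0)\right)\\
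&\le\frac{(1+a_0)\ell_e}{a_0}+(1+a_0-t)K_v(t).
\end{align*}
Therefore (\ref{lhs}) is at most
\[
\ell_e\left(1+a_0+\ln\frac a{a_0}\right)+\int_0^aK_v(t)\frac{(a_0-t)^+-\gamma t}{1+\gamma t}\,dt.
\]
On $[0,a]$ we have $K_v(0)/(1+a)\le K_v(t)\le K_v(0)$. The last integral is thus at most
\[
K_v(0)\left(\frac{a_0^2}2-\frac{\gamma a^2}{2(1+a)^2}\right)=0.
\]
Finally, $a_0\le\beta$ and $\ln(a/a_0)\le\beta+\frac12\ln(1/\gamma)$.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}
\label{main}
For every acyclic network with one sink and BSC edges of cross-over probability $0<p<1/2$,
\[
\frac\Gamma3\le\Cc\le\Cl\le\left(6+2\log_2\frac1p\right)\Gamma.
\]
\end{theorem}
\begin{IEEEproof}
The first inequality follows from Lemma \ref{copy}, and the second holds because copying codes are linear. For the third, apply Proposition \ref{potential} with $g=g_1$ and $\pi_v(x)=K_v(\beta x)$. By Lemma \ref{ohm}, and Lemma \ref{integral} with $a=\beta x$, condition (\ref{edge}) holds with
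\[
\delta_e=\frac{\ell_e}\beta\left(1+2\beta+\frac12\ln\frac1\gamma\right).
\]
Also $\pi_s(1)\ge1/(1+\beta)$. By (\ref{dual}),
\[
\Cl\le\frac{1+\beta}\beta\left(1+2\beta+\frac12\ln\frac1\gamma\right)\Gamma.
\]
Here $(1+\beta)/\beta<5.33$ and $1+2\beta<1.47$, so the coefficient of $\Gamma$ is at most $8+2\log_2(1/\gamma)$. The theorem follows because $\gamma\ge2p$.
\end{IEEEproof}

\subsection{An energy formula}
Definition \ref{defgamma} has one profile for each path. For fixed $p$, it can be replaced by a much smaller program.

\begin{definition}
An \emph{amplified unit flow} is a non-negative vector $(F_e)_{e\in\cal E}$ with $\theta\sum_{e\text{ leaving }s}F_e=1$ and
\[
\theta\sum_{e\text{ leaving }v}F_e=\sum_{e\text{ entering }v}F_e
\]
at each relay $v$. Let $\cal R$ be the least energy $\sum_eF_e^2$ of such a flow.
\end{definition}

In a layered network, $F_e\theta^i$ is an ordinary unit flow, where $i$ is the layer of the head of $e$. Then $\cal R$ is the effective resistance between $s$ and $T$ when each edge is an ideal diode in series with the resistance $(1-2p)^{-2i}$.

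\begin{corollary}
\label{energy}
Under the assumptions of Theorem \ref{main},
\[
\frac1{3{\cal R}}\le\Cl\le\frac{6+2\log_2(1/p)}{\gamma\,{\cal R}}.
\]
\end{corollary}
\begin{IEEEproof}
We show that $1/{\cal R}\le\Gamma\le1/(\gamma{\cal R})$. Every probability distribution $\mu$ on the paths from $s$ to $T$ gives an amplified unit flow
\[
F_e=\sum_{P\ni e}\mu_P\,\theta^{-i(P,e)}.
\]
Every amplified unit flow arises in this way, from the walk that leaves each node along $e$ with probability proportional to $F_e$.

Take optimal profiles, with resistances $R_P$, and discard the paths with $R_P=\infty$. Put $\mu_P=1/(\Gamma R_P)$. The shares of an edge total at most one, so the Cauchy--Schwarz inequality gives
\[
\frac1\Gamma=\sum_P\mu_P^2R_P\ge\gamma\sum_e\sum_{P\ni e}\frac{(\mu_P\theta^{-i(P,e)})^2}{m^P_{i(P,e)}}\ge\gamma{\cal R}.
\]

Conversely, take $\mu$ of least energy. If $\mu_P>0$ and $e$ is the $i^{th}$ edge of $P$, put $\tilde m_i^P=\mu_P\theta^{-i}/F_e$. The profiles $m_i^P=\min_{l\ge i}\tilde m_l^P$ satisfy the edge constraints. Since $1/m_i^P\le\sum_{l\ge i}1/\tilde m_l^P$, their resistances obey $R_P\le\sum_l\eta^{-l}/\tilde m_l^P$. Hence $\sum_P\mu_P^2R_P\le\sum_eF_e^2=\cal R$. By the Cauchy--Schwarz inequality, $\sum_P1/R_P\ge1/\cal R$.
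\end{IEEEproof}

\begin{example}
\label{line}
Consider a chain of $L$ hops, with $W_i$ parallel edges in the $i^{th}$ hop. Then ${\cal R}=\sum_i\eta^{-i}/W_i$. For fixed $p$ and a fixed sequence $W_1,W_2,\dots$, linear relays therefore sustain a positive rate as $L\to\infty$ if and only if
\[
\sum_{i\ge1}\frac1{(1-2p)^{2i}W_i}<\infty.
\]
At the critical widths $W_i=\lceil\eta^{-i}\rceil$, we have $\Cl=\Theta(1/L)$.
\end{example}

\section{Exact capacities for small $p$ and for large fields}
\label{sec5}
\subsection{A cut bound and coding over subnetworks}
A different choice of potentials gives a bound without any constant factor. We put $c_\infty=0$.

\begin{proposition}
\label{labels}
Let $q=2$. Give the nodes labels $d_v\in\{0,1,\dots,\infty\}$, with $d_s=0$ and $d_T=\infty$. Then
\[
\Cl\le\sum_{(u,v)\in\cal E}(c_{d_u+1}-c_{d_v})^+.
\]
In particular, if $d(u)$ is the distance from $s$ to $u$, then every cut $S$ satisfies
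\begin{equation}
\label{cut}
\Cl\le\sum_{(u,v)\in\partial S}c_{d(u)+1}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Take $\pi_v=g'_{d_v}$, with $g_\infty=0$. Then $\pi_s=1$ and $\pi_T=0$. By (\ref{deriv}), $\max(\pi_u,\pi_v)=g_d'$ with $d=\min(d_u,d_v)$. The left side of (\ref{edge}) is thus $g_{d+1}(x)-g_{d_v}(x)$. It is non-positive if $d_v\le d_u+1$. Otherwise it is non-decreasing in $x$, by (\ref{deriv}), and equals $c_{d_u+1}-c_{d_v}$ at $x=1$. For (\ref{cut}), use the labels $d(v)$ on $S$ and $\infty$ elsewhere.
\end{IEEEproof}

\begin{example}
Either sink of the butterfly network is reached by edge-disjoint paths of lengths $2$ and $4$. Apply (\ref{cut}) to the two edges entering the sink. The linear capacity of that sink alone is exactly $c_2+c_4$, for every $p$.
\end{example}

\begin{corollary}
Consider a layered network with BSC edges, mincut $n$, and exactly $n$ edges between consecutive layers. Allow arbitrary operations at the nodes of some layers, including the first and the last, and require the other nodes to be linear. If the largest gap between consecutive unrestricted layers is $L$ hops, then the capacity is
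\[
nc_L\le n(1-2p)^{2L}.
\]
\end{corollary}
\begin{IEEEproof}
For the converse, take a gap of $L$ hops. Merge its first layer and all earlier nodes into the source, merge its last layer and all later nodes into the sink, and use (\ref{cut}). For achievability, forward along $n$ edge-disjoint paths and decode each path at every unrestricted layer.
\end{IEEEproof}

In these networks, as $p\to0$, the subnetworks that retain a given fraction of the mincut thus have largest depth $\Theta(1/p)$, however large $n$ is.

\subsection{The low $p$ regime}
A linear relay cannot remove errors, but it can protect the erroneous word that it has received.

\begin{lemma}
\label{reencode}
Let $0<\lambda<c_1$. Consider paths $P$ ending at $T$, with weights $\mu_P>0$ such that
\begin{equation}
\label{gain}
\sum_{P\ni e}\mu_P\,\lambda^{-i(P,e)}\le1\quad\text{for all }e\in\cal E.
\end{equation}
Using only linear operations and the edges of these paths, the first node of each $P$ can simultaneously convey $N\mu_P+O(1)$ symbols to $T$, with error probability tending to zero as $N\to\infty$.
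\end{lemma}
\begin{IEEEproof}
Give $P$ a set of $\lfloor N\mu_P\lambda^{-i}\rfloor$ slots of its $i^{th}$ edge. Each node of $P$ encodes the entire word that it holds for $P$, errors included, with a linear code for the next edge. The rates of these codes tend to $\lambda$, and linear codes achieve the capacity of a $q$-ary symmetric channel \cite{Gal}. The sink decodes them in reverse order.
\end{IEEEproof}

The union of two minimum cuts is a minimum cut, so there is a largest one, $S^*$. Consider families of $n$ edge-disjoint paths from $s$, each of which stays in $S^*$ until it ends with an edge of $\partial S^*$. Truncating a maximum flow gives such a family. Let $\kappa$ be the least total length of one.

\begin{theorem}
\label{lowp}
For a fixed network with one sink and BSC edges,
\[
\Cl=n-\kappa\,h(p)+O(p)\quad\text{as }p\to0.
\]
If the network is layered and $(1-h(p))^D>n/(n+1)$, then
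\[
\Cl=\sum_{(u,v)\in\partial S^*}c_{d(u)+1}.
\]
\end{theorem}
\begin{IEEEproof}
Suppose that $c_1^D>n/(n+1)$. Forward the source bits along an optimal family of paths, of lengths $L_1,\dots,L_n$. We claim that the sink can reliably learn everything received over $\partial S^*$.

Let $A$ be a non-empty set of relays outside $S^*$, entered by $\sigma\le n$ edges of $\partial S^*$. By maximality, $|\partial(S^*\cup A)|\ge n+1$. So at least $\sigma+1\ge\sigma(n+1)/n$ edges go from $A$ to the complement of $S^*\cup A$. By the max-flow min-cut theorem, one unit of flow from the head of each edge of $\partial S^*$ can be routed to $T$ outside $S^*$, with total load at most $n/(n+1)$ on every edge. A path decomposition of this flow satisfies (\ref{gain}) for some $\lambda<c_1$. Lemma \ref{reencode} proves the claim, and hence
\begin{equation}
\label{ach}
\Cl\ge c_{L_1}+\dots+c_{L_n}.
\end{equation}
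In a layered network this meets (\ref{cut}). In general, for fixed $d$,
\begin{equation}
\label{expand}
c_d=1-h\bigl((1-\theta^d)/2\bigr)=1-d\,h(p)+O(p),
\end{equation}
so (\ref{ach}) gives $\Cl\ge n-\kappa h(p)-O(p)$.

For the converse, $\kappa-n$ is the value of a minimum-cost flow inside $S^*$, from $s$ to the tails of the cut edges, with unit costs and unit capacities. By linear programming duality and total unimodularity, there are integers $d_v$, $v\in S^*$, with $d_s=0$ and
\[
\kappa=\sum_{(u,v)\in\partial S^*}(d_u+1)-\sum_{\substack{(u,v)\in{\cal E}\\u,v\in S^*}}(d_v-d_u-1)^+,
\]
and these integers maximize the right side. Replacing each $d_v$ by $d_v^+$ does not decrease the right side, so we may assume $d_v\ge0$. Put $d_v=\infty$ outside $S^*$. Proposition \ref{labels} and (\ref{expand}) now give $\Cl\le n-\kappa h(p)+O(p)$.
\end{IEEEproof}

\subsection{Large fields}
Let $\Phi(\lambda)$ be the maximum of $\sum_P\mu_P$ over non-negative weights on the paths from $s$ to $T$ that satisfy (\ref{gain}). This is a generalized maximum flow, in which the flow is multiplied by $1/\lambda$ at every hop.

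\begin{theorem}
\label{largeq}
For every network with one sink and $q$-ary symmetric edges,
\[
\Phi(c_1)\le\Cl\le\Phi(1-p).
\]
For a fixed network and fixed $p$, $\Cl\to\Phi(1-p)$ as $q\to\infty$.
\end{theorem}
\begin{IEEEproof}
For $\lambda'\le\lambda$ we have $(\lambda'/\lambda)^D\Phi(\lambda)\le\Phi(\lambda')\le\Phi(\lambda)$, so $\Phi$ is continuous. The lower bound follows from Lemma \ref{reencode}.

Let $\lambda=1-p$. Linear programming duality gives prices $\ell_e\ge0$, with total $\Phi(\lambda)$, such that $\sum_{e\in P}\ell_e\lambda^{-i(P,e)}\ge1$ on every path from $s$ to $T$. Let $\pi_v$ be the constant equal to the least such sum over the paths from $v$ to $T$, with $\pi_T=0$. Then $\pi_s\ge1$, and $\lambda\pi_u\le\ell_e+\pi_v$ for $e=(u,v)$. So (\ref{edge}) holds with $g(x)=\lambda x$ and $\delta_e=\ell_e$, which proves the upper bound. The limit follows from $1-p-1/\log_2q\le c_1\le1-p$.
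\end{IEEEproof}

In particular, the chain with $W_i=\lceil(1-p)^{-i}\rceil$ has limiting capacity at least $1$ for every length. The decay $1/L$ at the critical widths in Example \ref{line} thus disappears in the limit of large fields.

\section{An upper bound for multicast}
\label{sec6}
We now allow a set $\cal T$ of sinks, all of which must decode the same message under one linear network code. The linear multicast capacity is at most the least of the individual linear capacities. By time-sharing, it is at least $1/|{\cal T}|$ times this value. Without errors, the upper bound is attained \cite{LYC}. With errors it can be far from attained, even in shallow networks.

We use the graphs of Zosin and Khuller \cite{ZoK}, which were applied to error-free network coding in \cite{CFS}. Let $r\ge2$ and ${\cal T}=\{1,\dots,r^2\}$. There is a relay $A$ for each $(r-1)$-subset of $\cal T$, and there are two relays $B,B'$ for each $r$-subset $B$. The edges are
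\[
s\to A,\quad A\to B\ (A\subset B),\quad B\to B',\quad B'\to T\ (T\in B).
\]
Each sink $T$ has $n=\binom{r^2-1}{r-1}$ incoming edges. It also has $n$ edge-disjoint paths $s\to B\setminus\{T\}\to B\to B'\to T$, so its mincut is $n$.

\begin{theorem}
\label{multi}
In this network, over any finite field, each sink alone has linear capacity at least $nc_4$. The linear multicast capacity is at most
\[
\frac n{p\sqrt{|{\cal T}|}}.
\]
\end{theorem}
\begin{IEEEproof}
Forwarding along the disjoint paths proves the first statement. For the second, fix a linear network code. Let $O_A$ be the block received by $A$, and let $O_B\in\mathbb F_q^N$ be the block sent by $B$. Then $O_B$ is a linear function of the blocks $O_A$, $A\subset B$, plus the error vector $Z_B=\sum_jw_jf_j$. Here $j$ runs over the slots entering $B$, and $f_j$ now denotes the response of $O_B$ to a unit error in slot $j$.

Define $x_j$ and $y_j$ for this list of vectors as in Section \ref{sec3}. By (\ref{incr}), $\sum_j(x_j-y_j)=H(Z_B)\le N$. By Lemma \ref{slot}, $y_j\le\frac{1-p}p(x_j-y_j)$. For $T\in B$, let $U_{B,T}$ be the span of the $f_j$ on the edge from $B\setminus\{T\}$ to $B$, and put
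\[
I_{B,T}=H(Z_B+U_{B,T})-H(Z_B).
\]
Adding the lines $\langle f_j\rangle$ one at a time and using (\ref{kv}) shows that $I_{B,T}$ is at most the sum of $y_j$ over that edge. Therefore
\begin{equation}
\label{mixer}
\sum_{T\in B}I_{B,T}\le\frac{1-p}p\,N.
\end{equation}

Fix a sink $T$, with received block $Y_T$. We have the Markov chain
\[
X\to(O_A)_A\to(O_B)_{B\ni T}\to Y_T.
\]
The number of sets $A$ containing $T$ is
\[
\binom{r^2-1}{r-2}=\frac{n(r-1)}{r^2-r+1}\le\frac nr.
\]
Condition on the blocks $O_A$ of these sets. For $B\ni T$, the block $O_B$ is then a known vector, plus an element of $U_{B,T}$, plus $Z_B$. The vectors $Z_B$ are independent of each other and of all the $O_A$. The chain rule gives
\[
I(X;Y_T)\le\frac{Nn}r+\sum_{B\ni T}I_{B,T}.
\]
There are $nr$ sets $B$ and $r^2$ sinks. Averaging over $T$ and using (\ref{mixer}), we find a sink with
\[
\frac{I(X;Y_T)}N\le\frac nr+\frac nr\cdot\frac{1-p}p=\frac n{pr}.
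\]
Fano's inequality completes the proof.
\end{IEEEproof}

\section{Discussion}
\label{sec7}
For one sink and BSC edges, the best rate of end-to-end network-error correction equals the conductance of the network up to a factor that depends only on $p$, and mixing at the relays improves on copying by at most that factor. The exact results for small $p$ and for large fields identify the flow problems that describe those two limits. We have not resolved the following questions.
\begin{itemize}
\item Is the factor $\log(1/p)$ in Theorem \ref{main} necessary, or is $\Cl/\Cc$ bounded by an absolute constant? The logarithm enters only through Lemma \ref{integral}.
\item How large can the multicast loss be? For fixed $p$, Section \ref{sec6} places the worst case between the orders $\sqrt{|{\cal T}|}$ and $|{\cal T}|$.
\item In a general network in which only a few relays may decode, where should they be placed?
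\end{itemize}

\appendices
\section{Entropy inequalities: basic results}
\label{app1}
For independent random elements $A,B,C$ of a finite abelian group,
\begin{equation}
\label{kv}
H(A+B+C)-H(A+B)\le H(A+C)-H(A).
\end{equation}
This inequality goes back to \cite{KaV}. It is the data processing inequality $I(C;A+B+C)\le I(C;A+C)$.

For $0\le z\le1$, the capacity of a BSC with squared bias $z$ is
\begin{equation}
\label{series}
J(z)=1-h\Bigl(\frac{1-\sqrt z}2\Bigr)=\frac1{\ln2}\sum_{k\ge1}\frac{z^k}{2k(2k-1)}.
\end{equation}
Thus $J$ increases from $0$ to $1$, and $z/(2\ln2)\le J(z)\le z$. For integers $d\ge0$, define
\[
g_d(x)=J\bigl(\eta^dJ^{-1}(x)\bigr),\qquad0\le x\le1.
\]
Then $g_{d+k}=g_k\circ g_d$, and $c_d=g_d(1)$ when $q=2$.

Mrs.\ Gerber's lemma \cite{WyZ} states that, for $0\le\epsilon\le1/2$, the function
\[
u\mapsto h\bigl(\epsilon+(1-2\epsilon)h^{-1}(u)\bigr)
\]
is convex on $[0,1]$, where $h^{-1}$ takes values in $[0,1/2]$. With $\epsilon=(1-\theta^d)/2$, this says that $g_d$ is concave. Since $g_k$ is also increasing and $0\le g_k(x)\le x$, we have $0\le g_k'\le1$. The chain rule now gives
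\begin{equation}
\label{deriv}
g'_{d+k}\le g'_d,
\end{equation}
where derivatives at the endpoints are one-sided.

\end{document}
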